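# A Statistical–Computational Gap for Optimal Transport Map Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz optimal transport (OT) maps can be estimated at the minimax rate $n^{-2/d}$ by practical algorithms when the dimension $d$ is fixed. We show that statistical optimality and computational feasibility separate when $d$ grows. First, for bi-Lipschitz OT maps whose source is a Lipschitz image of a product measure, we determine the minimax risk per coordinate for all $n\le e^d$, up to dimension-free constants. It is $\min\{1,\log(ed/\log n)/\log n\}$, so polynomially many samples suffice for any fixed accuracy. Second, we prove that no polynomial-time estimator has vanishing risk, assuming that Goldreich's pseudorandom generator is secure at linear stretch. This holds for a known source on $[0,1]^d$ with i.i.d. coordinates and a fixed positive analytic marginal density. For the same source, regression on paired data attains the minimax rate in polynomial time. The proof constructs two well-conditioned OT maps that are far apart but have computationally indistinguishable outputs. Unconditionally, these outputs share all moments up to order $\Omega(d)$.

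## 1 Introduction

An OT map pairs two distributions that are only observed separately, such as cells before and after a treatment. In applications the dimension is often in the hundreds or thousands, and the sample size is a small power of it. The usual rate $n^{-2/d}$ is then close to one, and the constant in front of it depends on $d$. That rate therefore does not tell us whether the map can be learned, or at what cost.

**Related work.** Hütter and Rigollet [1] found the minimax rate for smooth OT maps in fixed dimension. In the Lipschitz case it is attained by nearest neighbor estimators [2, 3] and by entropic estimators [4]. Kim, Kong and Kim [5] ask for a parametric estimator that is both optimal and practical. They obtain one in fixed dimension by regressing a neural network on the barycentric targets of the empirical plan. Divol, Niles-Weed and Pooladian [6] bound the risk of semi-dual estimators by metric entropy, without an efficient algorithm. For scalar Lipschitz regression, Bizeul and Klartag [7] found the high-dimensional rate $\log d/\log n$. Our statistical upper bound combines their low-degree viewpoint with the semi-dual method of [1, 6].

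On the computational side, Taşkesen et al. [8] prove that semi-discrete OT is #P-hard at exponentially small error. Niles-Weed and Rigollet [9] give a statistical query lower bound for estimating the Wasserstein distance between distributions that differ along a hidden direction. Neither result rules out a small error per coordinate. The closest work is that of Chen, Li, Li and Meka [10], who use Goldreich's generator [11] to build Lipschitz generative networks that fool all efficient discriminators. Their networks are not required to be OT maps, and imposing this requirement is the main difficulty here.

**Our goal and approach.** We ask whether one estimator can be both statistically optimal and efficient when the dimension is part of the input. Our answer has two parts.

⋄ **The minimax rate in high dimension.** Risk $\varepsilon$ per coordinate requires $d^{\Theta(1/\varepsilon)}$ samples, whether the data are paired or unpaired (Theorem 4.1). Neither distribution needs to be log-concave.

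⋄ **No efficient estimator approaches this rate.** Under a standard cryptographic assumption, every polynomial-time estimator has risk bounded away from zero on unpaired data (Theorem 4.2). The corresponding paired problem is easy. Hence OT map estimation has no general efficient reduction to regression.

Section 2 sets up the model, Section 3 builds the hard maps, Section 4 states the theorems, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Preliminaries

**The model.** Let $\mathcal F_\lambda$ be the set of $\lambda^{-1}$-strongly convex functions $\phi$ on $\mathbb R^d$ with $\lambda$-Lipschitz gradient, normalized by $\phi(0)=0$ and $\|\nabla\phi(0)\|\le\lambda\sqrt d$.

Let $\mathcal P$ be the set of laws of $H(Z)$, where $H:\mathbb R^d\to\mathbb R^d$ is $1$-Lipschitz and $\|H(0)\|\le\sqrt d$. The coordinates of $Z$ are independent, and each is either standard Gaussian or supported in $[0,1]$. By Caffarelli's theorem [12], $\mathcal P$ contains all centered $1$-strongly log-concave laws. It also contains
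$$P_\kappa=p_\kappa^{\otimes d},\qquad p_\kappa(t)\propto e^{-\kappa\cos 4\pi t}\quad (0\le t\le1),$$
which is uniform when $\kappa=0$.

For $P\in\mathcal P$ and $\phi\in\mathcal F_\lambda$, the map $T_0=\nabla\phi$ is the quadratic OT map from $P$ to $Q=(T_0)_\#P$. We observe independent samples of size $n$ from $P$ and from $Q$. The *risk* of $\widehat T$ is
$$d^{-1}\,\mathbb E\|\widehat T-T_0\|_{L^2(P)}^2 .$$
The trivial estimator $\widehat T=0$ has risk $O_\lambda(1)$. *Paired data* are $n$ independent pairs $(X_i,T_0(X_i))$ with $X_i\sim P$.

**Efficient estimators.** An estimator is *efficient* if a randomized Boolean circuit of size $\mathrm{poly}(d)$ computes $\widehat T(x)$ from binary digits of the data and of $x$. This covers every method with polynomial training and inference time.

**Goldreich's generator.** Fix $K\equiv1\pmod 4$ with $K\ge201$, and put $q=(K+1)/2$. In this paper, each edge of a hypergraph is an ordered $K$-tuple of distinct vertices. Its first $q-1$ positions are *XOR slots* and its last $q$ positions are *majority slots*. Given one bit $s_i$ per vertex, an edge $a$ defines
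$$j_a(s)=\sum_{i\text{ in XOR slots}}s_i+\operatorname{Maj}(s_i: i\text{ in majority slots}),\qquad G_a(s)=j_a(s)\bmod 2 .$$
The generator maps a uniform seed $s$ to $(G_a(s))_a$.

## 3 Two Indistinguishable Optimal Transport Maps

### 3.1 Motivation and Idea

OT maps appear poorly suited to hiding information. Inverting one is a strongly convex minimization problem, and Lipschitz maps on a product space have efficient approximations (Lemma A.1). However, these approximations are accurate only at typical points. For large $\kappa$, the coordinates of $P_\kappa$ resemble bits, and the midpoint of two typical points is usually atypical. Our potentials are easy to evaluate at typical points and encode a decoding problem elsewhere.

The first step is a convex potential whose gradient reveals the integers $j_a(s)+2Z_a$, where $Z_a$ is a random mask. These integers show the parities $G_a(s)$ and usually nothing more. The second step adds further output bits of the generator, with a sign that the estimator must determine.

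A mask of bounded size fails with constant probability, and a coordinate is far from being a bit with constant probability. Such failures expose parts of the seed, so polynomially many samples would reveal the sign. We therefore switch the signed term off near failures. The switch must vanish *exactly* there and still have a dimension-free Lipschitz constant. We obtain it by averaging the minimizers of a parametric submodular function.

### 3.2 The Construction

All constants below depend only on $K$. Their values are fixed in Appendix A.1.

Take the hypergraph of Lemma A.2. It has $KN$ vertices, a set $E_1$ of $\Delta N$ *check* edges, and a set $E_0$ of $N$ *signal* edges. A source point is $x=(v,w)$ with $v=(s,z)$. It has

- a seed coordinate $s_i$ for each vertex;
- mask coordinates $z_{a,0},\dots,z_{a,m-1}$ for each check $a$;
- a coordinate $w_b$ for each signal $b$.

The *coordinates of an edge* are its seeds and, for a check, its masks.

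For now, all coordinates are independent with density proportional to $e^{\kappa\cos2\pi t}$ on $[-\frac12,\frac32]$. This is $P_\kappa$ after an affine rescaling. Write $x=\bar x+\xi$, where $\bar x$ is the nearest binary vector. Then $\bar x$ is uniform and independent of $\xi$.

Put $R=2^m$ and $\bar Z_a=\sum_l2^l\bar z_{a,l}$. For each check define
$$\bar o_a=j_a(\bar s)+2\bar Z_a,\qquad t_a(v)=\sum_{\text{XOR slots}}s_i+\frac1q\sum_{\text{majority slots}}s_i+2\sum_{l}2^lz_{a,l}.$$
The function $t_a$ is linear, and $|t_a(\bar v)-\bar o_a|\le\frac12-2\gamma$ with $\gamma=1/(4q)$.

**Step 1: A convex potential that reveals parities.** For a binary seed $\sigma$ and $Z\in\mathbb Z^{E_1}$, let $o_a=j_a(\sigma)+2Z_a$. Let $u(\sigma,Z)$ list $\sigma$ and the binary digits of the numbers $Z_a\bmod R$. Define
$$\phi_1(v)=\max_{\sigma,Z}\Big\{\sum_{a\in E_1}\Big(o_at_a(v)-\frac{o_a^2}2\Big)+\frac\mu2\|v-u(\sigma,Z)\|^2\Big\},\tag{1}$$
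$$\phi_2(v)=\min_h\Big\{\phi_1(v+h)+\frac{\|h\|^2}{2\delta}\Big\}.\tag{2}$$
The function $\phi_1$ is $\mu$-strongly convex. Hence its Moreau envelope $\phi_2$ is $\mu/2$-strongly convex and has $1/\delta$-Lipschitz gradient.

**Step 2: A signed term with a switch.** A check *leaks* if $\bar o_a\notin\{2K,\dots,2R-1\}$. The *bad set* $B_\tau(v)$ consists of the leaking checks and of all edges having a coordinate at distance more than $\tau$ from $\{0,1\}$.

Lemma A.4 assigns to each edge set $B$ with $|B|\le\alpha_1N$ a *closure* $S_\theta(B)\supseteq B$, where $\theta$ ranges over a rectangle. Let $\chi(t)=\min\{1,(2-2t/(\alpha_1N))_+\}$. With $\tau$ uniform on $[\eta,2\eta]$ and $\theta$ uniform, set
$$\omega_b(v)=\mathbb E_{\tau,\theta}\big[\chi(|B_\tau(v)|)\,\mathbf 1\{b\notin S_\theta(B_\tau(v))\}\big],$$
$$f(v,w)=\sum_{b\in E_0}\omega_b(v)(-1)^{G_b(\bar s)}\psi(w_b).$$
The bracket is zero when $\chi=0$, and $\psi(t)$ is $t-\frac12$ clipped to $[-2,2]$. The two potentials are
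$$\phi_\pm(v,w)=\phi_2(v)+\frac12\sum_b\Big(w_b-\frac12\Big)^2+\beta\,(\pm f)^\delta(v,w),\tag{3}$$
where $g^\delta$ denotes the Lasry–Lions regularization of $g$, recalled in Appendix A.1. Its gradient is $1/\delta$-Lipschitz. With $\beta=\mu\delta/4$, the Hessians of $\phi_\pm$ lie between $(\mu/4)I$ and $(2/\delta)I$.

## 4 Theoretical Study: Minimax Optimality and Hardness

**Theorem 4.1 (Minimax rate).** *Fix $\lambda>1$ and $\kappa\ge0$. For $d\ge2$ and $2\le n\le e^d$, put*
$$\rho_{n,d}=\min\Big\{1,\frac{\log(ed/\log n)}{\log n}\Big\}.$$
*There are $c,C>0$, depending only on $\lambda$ and $\kappa$, such that:*

1. *Some estimator based on unpaired data has risk at most $C\rho_{n,d}$ for all $P\in\mathcal P$ and $\phi\in\mathcal F_\lambda$.*
2. *Every estimator has worst-case risk at least $c\rho_{n,d}$ over $\mathcal F_\lambda$, even if $P=P_\kappa$ is known and the data are paired.*
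3. *For $P=P_\kappa$ and paired data, risk $C\rho_{n,d}$ is attained with $\mathrm{poly}(n,d)$ arithmetic operations.*

The estimator in part 1 searches over a very large net. We next show that it has no efficient substitute.

**Assumption 4.1.** Fix any constants $\alpha,\Delta>0$. Consider any sequence of hypergraphs with $N$ vertices and at most $\Delta N$ edges, in which every $t\le\alpha N$ edges cover at least $0.9Kt$ vertices. Then polynomial-size circuits distinguish the output of the generator from uniform bits only with advantage $N^{-\omega(1)}$.

This is the linear-stretch case of the conjecture that Goldreich's function is pseudorandom on expanders [11, 13], with the XOR–majority predicate of Applebaum and Lovett [14]. We need it for a single value of $K$. Its *exponential version* asserts advantage at most $e^{-cN}$ against circuits of size $e^{cN}$, for some $c=c(\alpha,\Delta)>0$.

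**Theorem 4.2 (Computational hardness).** *There are $\lambda,\kappa,c>0$, depending only on $K$, with the following property. For all large $d$ there are $\phi_\pm\in\mathcal F_\lambda$ such that $T_\pm=\nabla\phi_\pm$ and $Q_\pm=(T_\pm)_\#P_\kappa$ satisfy:*

1. *$\|T_+-T_-\|^2_{L^2(P_\kappa)}\ge16cd$.*
2. *Any $\lfloor cd\rfloor$ coordinates have the same joint law under $Q_+$ and $Q_-$.*
3. *Under Assumption 4.1, every efficient estimator has risk at least $c$ for one of $T_+,T_-$, for all large $d$. Under the exponential version, the same holds for circuits of size $e^{c'd}$, for some $c'>0$.*

Parts 1 and 2 are unconditional. They show that even exact knowledge of all target moments up to order $cd$ does not locate the map.

The hard instance is regular. The density $p_\kappa$ is positive, analytic and independent of $d$. Both targets are bi-Lipschitz images of $P_\kappa$, so all three laws satisfy dimension-free log-Sobolev inequalities. By Theorem 4.1(3), both maps can be efficiently represented and learned from pairs, to any fixed accuracy. The hardness comes from the missing pairing.

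## 5 Conclusion and Discussion

For bi-Lipschitz OT maps, $d^{O(1/\varepsilon)}$ unpaired samples determine the map to risk $\varepsilon$. Under Assumption 4.1, no efficient method can extract it. This applies to polynomial-time implementations of barycentric regression, Sinkhorn estimators and adversarial neural solvers. It is consistent with their fixed-dimension guarantees, and it shows that efficient high-dimensional guarantees need assumptions beyond bi-Lipschitz regularity and concentration.

Our constants $\lambda$ and $\kappa$ are large. As in [1, 6], we constrain only the source and the map, whereas [5] also asks that the target be supported on the cube. The construction uses the fact that $p_\kappa$ has two modes, and it does not settle the complexity for a uniform or Gaussian source.

## Appendix A Theoretical Studies

### A.1 Notations, Cited Results, and Constants

The norm $\|\cdot\|$ is Euclidean, $\triangle$ denotes symmetric difference, and constants never depend on $n$, $d$ or $N$.

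**Regularization [15].** For bounded uniformly continuous $g$, the function
$$g^\delta(x)=\sup_y\inf_z\Big\{g(z)+\frac{\|z-y\|^2}{4\delta}-\frac{\|y-x\|^2}{2\delta}\Big\}$$
has $1/\delta$-Lipschitz gradient.

We add a locality observation. If $g$ is $L$-Lipschitz for the $\ell^1$ norm, then so are the inner infimum and $g^\delta$. Optimizing one coordinate at a time shows that we may restrict to $\|z-y\|_\infty\le2\delta L$ and $\|y-x\|_\infty\le\delta L$. Hence $\nabla g^\delta(x)$ is determined by the function $h\mapsto g(x+h)$ on $\|h\|_\infty\le4\delta L$. This dependence commutes with reflections of the coordinates of $h$.

**Convex extension [16].** Let $F$ and $g$ be a function and a vector field on a set $E\subset\mathbb R^d$. Suppose that
$$F(x')-F(x)-\langle g(x),x'-x\rangle\ge\frac{\|g(x)-g(x')\|^2}{2M}\qquad(x,x'\in E).$$
Then $F$ has a convex extension to $\mathbb R^d$ whose gradient is $M$-Lipschitz and equals $g$ on $E$.

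**Constants of Section 3.** They are chosen in this order.

1. Take $\Delta,\alpha$ from Lemma A.2, and $\alpha_1\le\gamma\alpha/2$ from Lemma A.4.
2. Take $R=2^m$ with $\Delta K/R\le\alpha_1/8$.
3. Take $\eta,\mu>0$ with $4\eta(K+2R)\le\gamma$ and $2\mu(m+1)\Delta\le\gamma/10$.
4. Take $L\ge1$ from Lemma A.5, and put $\delta=\eta/(8L)$ and $\beta=\mu\delta/4$.
5. Take $\kappa$ so large that $(\Delta+1)(K+m)\,\mathbb P(|\xi_1|>\eta/2)\le\alpha_1/8$.

### A.2 Technical Lemmas

**Lemma A.1 (Low-degree approximation).** *Let $Z$ be as in the definition of $\mathcal P$. Its law has an orthonormal product basis $(e_{\mathbf l})$, indexed by a subset of $\mathbb N_0^d$, with the following property. For every Lipschitz vector-valued $F$, the projection $F_k$ onto the indices with $|\mathbf l|=\sum_i l_i\le k$ satisfies*
$$\mathbb E\|F(Z)-F_k(Z)\|^2\le\frac{4d\operatorname{Lip}(F)^2}{k+1}.$$

*Proof.* In one dimension we claim that $\sum_l l\,\|\langle F,e_l\rangle\|^2\le4\operatorname{Lip}(F)^2$. For the Gaussian, use Hermite polynomials, for which the sum equals $\mathbb E\|F'\|^2$.

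For a law on $[0,1]$, use its Haar basis. Each dyadic interval whose halves both have positive mass carries a normalized mean-zero function that is constant on each half. Give the intervals of length $2^{-j}$ indices in $[2^j,2^{j+1})$, and put $e_0=1$. The squared coefficients at level $j$ sum to at most $4^{-j}\operatorname{Lip}(F)^2$, which proves the claim.

Applying the claim in each coordinate gives $\sum_{\mathbf l}|\mathbf l|\,\|\langle F,e_{\mathbf l}\rangle\|^2\le4d\operatorname{Lip}(F)^2$. ∎

Write $V(S)$ for the vertices covered by an edge set $S$, and $\Gamma(D)$ for the checks meeting a vertex set $D$.

**Lemma A.2 (The hypergraph).** *There are $\Delta\in\mathbb N$ and $\alpha\in(0,1)$ such that, for all large $N$, some hypergraph with $KN$ vertices, $\Delta N$ checks and $N$ signals has these properties.*

- **(H1)** *Each vertex lies in one signal and $\Delta$ checks, and occupies an XOR slot in at least $0.4\Delta$ checks.*
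- **(H2)** *$|V(S)|\ge0.99K|S|$ if $|S|\le\alpha N$, and $|\Gamma(D)|\ge(1-\gamma/100)\Delta|D|$ if $|D|\le\alpha N$.*
- **(H3)** *If seeds $s,s'$ differ at $t$ vertices, then $G_a(s)\ne G_a(s')$ for at least $t$ checks.*

*Proof.* Split the vertices into $K$ parts of size $N$. A *layer* is a uniformly random perfect matching in which each edge has one vertex in each part. Take one layer of signals and $\Delta$ layers of checks, independently, where $K!$ divides $\Delta$. Assign parts to slots in the same way throughout a layer, and use all $K!$ assignments equally often among the check layers. This gives (H1).

When we expose the neighbors of $t\le N/2$ given edges or vertices one at a time, each repeats an earlier one with probability at most $2t/N$. Put $\epsilon=\gamma/100$. The two parts of (H2) therefore fail at size $t$ with probability at most
$$\Big(\frac{e(\Delta+1)N}t\Big)^t2^{Kt}\Big(\frac{2t}N\Big)^{0.01Kt}\quad\text{and}\quad\Big(\frac{eKN}t\Big)^t2^{\Delta t}\Big(\frac{2t}N\Big)^{\epsilon\Delta t}.$$
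The first bound sums to $o(1)$ over $t\le\alpha N$ for small $\alpha$, because $0.01K>2$. For large $\Delta$, the second sums to $o(1)$ over $t\le\alpha_0N$, where $\alpha_0=2^{-2-1/\epsilon}$ does not depend on $\Delta$. Take $\alpha\le\alpha_0$.

For (H3), first let $t\le\alpha_0N$. By expansion, at least $(0.4-2\epsilon)\Delta t\ge t$ checks contain exactly one differing vertex and have it in an XOR slot. Their outputs differ.

For larger $t$, we claim that any distinct $y,y'\in\{0,1\}^K$ give different outputs under some slot assignment. If $y'=\mathbf 1-y$, every assignment works, since $q$ is odd. Otherwise, after possibly exchanging $y$ and $y'$, there are $i,i'$ with $y_i\ne y_{i'}$ and $y'_i=y'_{i'}$. Put $i$ in an XOR slot and $i'$ in a majority slot. Fill the other $q-1$ majority slots with equal entries of $y$, chosen among the remaining $2q-3$. Swapping $i$ and $i'$ changes the output for $y$ but not for $y'$, which proves the claim.

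Thus, if $t>\alpha_0N$, the expected number of differing checks is at least $\alpha_0\Delta N/(K\cdot K!)$. A transposition within one part of one layer changes this number by at most $2$. By Azuma's inequality, it falls below half its mean with probability at most $e^{-c_K\Delta N}$. For large $\Delta$, half the mean exceeds $KN$, and a union bound over the $4^{KN}$ pairs of seeds finishes the proof. ∎

Restoring expansion by taking a closure is a familiar device [17], and monotonicity of submodular minimizers goes back to [18]. We also need the averaged Lipschitz bound in part 3 below.

**Lemma A.3 (Averaged closure).** *Let each element of a finite set have $r$ neighbors. Suppose that the neighborhood $\mathcal N(S)$ has size at least $(1-\epsilon/10)r|S|$ whenever $|S|\le M$. For a set $B$ of at most $\epsilon rM/6$ neighbors and $\theta\in[1-\epsilon,1-\epsilon/2]$, the function*
$$F(S)=|\mathcal N(S)\setminus B|-\theta r|S|,\qquad |S|\le M,$$
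*has a largest minimizer $C_\theta(B)$. Moreover:*

1. *$|C_\theta(B)|\le3|B|/(\epsilon r)$, and $C_\theta(B)$ increases with $B$ and $\theta$.*
2. *If $S$ is disjoint from $C_\theta(B)$ and $|S|\le M/2$, then $S$ has at least $\theta r|S|$ neighbors outside $B\cup\mathcal N(C_\theta(B))$.*
3. *For uniform $\theta$, $\ \mathbb E|C_\theta(B)\triangle C_\theta(B')|\le2|B\triangle B'|/(\epsilon r)$.*

*Proof.* A minimizer satisfies $0\ge F(S)\ge0.4\epsilon r|S|-|B|$. This gives the size bound, and in particular $|S|\le M/2$.

Let $B\subseteq B'$ and $\theta\le\theta'$, with objectives $F,F'$ and minimizers $S,S'$. Counting new neighbors gives
$$F'(S\cup S')-F'(S')\le F(S)-F(S\cap S')\le0 .$$
So $S\cup S'$ minimizes $F'$. This proves both monotonicity and the existence of a largest minimizer. Part 2 restates $F(C_\theta(B)\cup S)\ge F(C_\theta(B))$.

For part 3, we may pass through $B\cap B'$ and so assume $B\subseteq B'$. The minimum value $F_B^*(\theta)$ is piecewise linear in $\theta$, with slope $-r|C_\theta(B)|$. Also $0\le F_B^*-F_{B'}^*\le|B'\setminus B|$. Hence
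$$r\int\big(|C_\theta(B')|-|C_\theta(B)|\big)\,d\theta\le|B'\setminus B|.$$
The sets are nested and the interval has length $\epsilon/2$, so part 3 follows. ∎

We now define the closure used in Section 3. Given an edge set $B$ and $\theta=(\theta_1,\theta_2)$, apply Lemma A.3 twice with $M=\alpha N$.

- With vertices as elements, checks as neighbors and $\epsilon=\gamma/10$, let $D=C_{\theta_1}(B\cap E_1)$. Put $B^+=B\cup\Gamma(D)$.
- Let $U$ contain the vertices of all edges that intersect an edge of $B^+$. With edges as elements, vertices as neighbors and $\epsilon=1/10$, let $S_\theta(B)=C_{\theta_2}(U)$.

Write $S(B)$ for the closure at the smallest $\theta$.

**Lemma A.4.** *For a small enough constant $\alpha_1$, the closure is defined whenever $|B|\le\alpha_1N$, and:*

1. *$S_\theta(B)$ contains every edge that intersects an edge of $B^+$, and $|S_\theta(B)|\le N/2$.*
2. *It increases with $B$ and $\theta$, and $\mathbb E_\theta|S_\theta(B)\triangle S_\theta(B')|\le C|B\triangle B'|$.*
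3. *Any $t\le\alpha N/2$ edges outside $S(B)$ cover at least $0.9Kt$ vertices outside $V(S(B))$.*

*Proof.* Degrees are bounded. Hence each stage of the definition multiplies sizes and averaged symmetric differences by at most a constant, and each stage is monotone. An edge contained in $U$ belongs to $C_{\theta_2}(U)$, by Lemma A.3(2) applied to a singleton. The same statement gives part 3. ∎

**Lemma A.5.** *For some constant $L$, the function $\phi_1$ is $L$-Lipschitz for the $\ell^1$ norm on the cube with sides $[-1,2]$. The function $f$ is $L$-Lipschitz for the $\ell^1$ norm everywhere.*

*Proof.* Maximizing (1) is the same as minimizing
$$\sum_{a\in E_1}\tfrac12\big(t_a(v)-o_a\big)^2-\tfrac\mu2\|v-u(\sigma,Z)\|^2.\tag{4}$$
On the cube, changing one bit of $u$ changes the last term by at most $2\mu$. So every minimizer has $|o_a-t_a(v)|\le2$, since otherwise a different $Z_a$ would be better. Each coordinate occurs in at most $\Delta$ checks, so the active functions in (1) have bounded partial derivatives.

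For $f$, it suffices to move one coordinate of $v$ by $t<\eta$. The set $B_\tau(v)$ can change only if $\tau$ lies between the old and new distances of that coordinate to $\{0,1\}$. Indeed, if both distances exceed $\tau$, all edges using the coordinate stay bad. If neither does, its rounding is unchanged. Thus $B_\tau$ changes by at most $(\Delta+1)t/\eta$ edges on average.

The cutoff $\chi$ has slope $O(1/N)$ and there are $N$ signals. Lemma A.4(2) therefore shows that $(\omega_b)_b$ changes by $O(t)$ in $\ell^1$. If $G_b(\bar s)$ changes, then a seed of $b$ crosses $\frac12$, and $\omega_b=0$ at both points. Finally, $\psi$ is bounded and $1$-Lipschitz. ∎

The next lemma shows that, although (1) is a global decoding problem, failures affect its solution only inside the closure.

**Lemma A.6 (Locality).** *Let $v$ have coordinates in $[-\frac12,\frac32]$, and suppose that $B=B_{3\eta}(v)$ has size at most $\alpha_1N$. Take the smallest $\theta$, and let $I$ be the set of coordinates of edges in $B^+$. Then*
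$$\partial_i\phi_2(v)=\frac{g_i+\mu\xi_i}{1+\mu\delta}\quad(i\notin I),\qquad\text{where }g_i=\sum_{a\in E_1}\bar o_a\,\partial_it_a .$$
*The derivatives with $i\in I$ are determined by $B$ and the coordinates of the edges in $S(B)$.*

*Proof.* Fix $h$ with $\|h\|_\infty\le\eta/2$. Let $J(\sigma)$ be the minimum of (4) over $Z$ at the point $v+h$, and put
$$c_a(\sigma)=\tfrac12\operatorname{dist}\big(t_a(v+h),\,G_a(\sigma)+2\mathbb Z\big)^2\in[0,\tfrac12].$$
We use two facts.

- Changing one bit of $\sigma$ changes $J-\sum_ac_a$ by at most $2\mu(m\Delta+1)\le\gamma/10$.
- If $a\notin B$, then $|t_a(v+h)-\bar o_a|\le\frac12-\gamma$ by the choice of $\eta$. Hence $c_a(\sigma)\ge c_a(\bar s)+\gamma$ when $G_a(\sigma)\ne G_a(\bar s)$, and $c_a(\sigma)=c_a(\bar s)$ otherwise.

Let $\sigma$ minimize $J$, and let $A$ be the set where it differs from $\bar s$. By (H3),
$$0\ge J(\sigma)-J(\bar s)\ge\gamma(|A|-|B|)-\tfrac12|B|-\tfrac\gamma{10}|A|.$$
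Thus $|A|\le|B|/\gamma\le\alpha N/2$.

Suppose that $A'=A\setminus D$ is nonempty. By Lemma A.3(2), at least $(1-\gamma/10)\Delta|A'|$ checks meet $A'$ and lie outside $B^+$. There are $\Delta|A'|$ incidences with $A'$ in total. Hence at most $\gamma\Delta|A'|/10$ checks of $B^+$ meet $A'$. Also, at least $(1-\gamma/5)\Delta|A'|$ checks outside $B^+$ contain exactly one vertex of $A'$.

By (H1), at least $0.3\Delta|A'|$ of the latter have that vertex in an XOR slot. They avoid $D$, so $G_a(\sigma)\ne G_a(\bar s)$ for each of them. Resetting $\sigma$ to $\bar s$ on $A'$ makes every check outside $B^+$ correct. It therefore lowers $J$ by at least
$$\big(0.3\gamma\Delta-0.05\gamma\Delta-0.1\gamma\big)|A'|>0,$$
a contradiction. So $\sigma=\bar s$ outside $D$. Since $2\mu m<\gamma$, it follows that $Z_a=\bar Z_a$ for every check $a\notin B^+$.

Restricting the maximum in (1) accordingly gives, for $\|h\|_\infty\le\eta/2$,
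$$\phi_1(v+h)=\mathrm{const}+\Psi(h_I)+\sum_{i\notin I}\Big(g_ih_i+\frac\mu2(\xi_i+h_i)^2\Big).$$
Every check using a coordinate of $I$ lies in $S(B)$. Hence $\Psi$ is determined by $B$ and the coordinates of the edges in $S(B)$.

By Lemma A.5, the minimizer $h^*$ of (2) over this box satisfies $\|h^*\|_\infty\le\delta L<\eta/2$. By convexity it is the global minimizer. The problem separates between $h_I$ and the other coordinates, and $\nabla\phi_2(v)=-h^*/\delta$. ∎

**Lemma A.7 (Freezing seeds).** *Consider hypergraphs with $\Theta(N)$ vertices and $O(N)$ edges, in which some seed bits are frozen to given values. Suppose that any $t\le\alpha N/2$ edges cover at least $0.9Kt$ free vertices. Then any $\lfloor\alpha N/2\rfloor$ output bits are independent and uniform. Under either version of Assumption 4.1, the output is pseudorandom in the corresponding sense.*

*Proof.* Among $t\le\alpha N/2$ edges, at least $0.8Kt$ free vertices occur exactly once. There are only $qt<0.8Kt$ majority slots, so one such vertex is in an XOR slot. The parity of these $t$ outputs is therefore unbiased, which proves the first claim.

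For the second, add $2K$ dummy vertices, one for each slot and bit value. Replace each frozen entry of an edge by the corresponding dummy. The resulting hypergraph $\mathcal H$ satisfies the hypothesis of Assumption 4.1.

Suppose that a $\pm1$-valued circuit $\mathcal D$ has advantage $\epsilon$ against the frozen generator. For values $y$ of the dummies, let $F(y)$ be the conditional mean of $\mathcal D$ on the output of $\mathcal H$, minus its mean on uniform bits. Some value of $|F|$ is at least $\epsilon$. So some Fourier coefficient satisfies $|\widehat F(A)|\ge4^{-K}\epsilon$. If $A$ is empty, $\mathcal D$ breaks the generator of $\mathcal H$.

Otherwise take $q$ disjoint copies of $\mathcal H$. For each dummy in $A$, add an edge whose first $q$ slots hold the copies of that dummy and whose other slots hold fresh vertices. The new edges are disjoint from each other and from the original free vertices, so expansion is preserved.

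Multiply the $q$ values of $\mathcal D$ by the signs $(-1)^{G_a}$ of the new edges. This test has mean zero on uniform bits. On the generator it has mean $p^{|A|}\widehat F(A)^q$, where $p>0$ is the probability that $q-1$ fair bits tie. It has advantage $\Omega(\epsilon^q)$ and comparable size, as required. ∎

### A.3 Proof of Theorem 4.1

Write $\rho=\rho_{n,d}$, and note that $\rho\ge1/d$.

**Upper bounds.** If $n<d^8$, then $\rho$ is bounded below and $\widehat T=0$ suffices. Otherwise put $k=\lfloor c_0/\rho\rfloor$, with $c_0$ a small absolute constant. The bound $\binom{d+k}k\le(2ed/k)^k$ gives $\binom{d+k}k\le\sqrt n$.

For part 3, estimate the coefficients of $T_0$ with $|\mathbf l|\le k$ by sample means. We have $\|T_0\|^2\le Cd$ on the cube. By Lemma A.1, the risk is at most $C/(k+1)+C/\sqrt n\le C\rho$.

For part 1, we cover the joint laws of $(X,\nabla\phi(X))$ in the Wasserstein distance $W_2$. Each is the law of $F(Z)$, where $F=(H,\nabla\phi\circ H)$ is $2\lambda$-Lipschitz.

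First replace each non-Gaussian marginal of $Z$ by a law whose atoms and weights are multiples of $1/d$. There are $e^{O(d^2)}$ choices in total, and the squared $W_2$ error is $O(1)$. For each choice, the truncation $F_k$ lies in a ball of radius $C\sqrt d$ and dimension at most $2d\sqrt n$. Covering these balls and using Lemma A.1 gives a cover of radius $C\sqrt{d\rho}$ with $M$ elements, where $\log M\le Cd^2\sqrt n$.

Choose the centers inside the model, and call their potentials $\phi^{(1)},\dots,\phi^{(M)}$. Their gradients are $\lambda$-Lipschitz. Hence for every $(P,\phi)$ some $j$ satisfies $\|\nabla\phi^{(j)}-\nabla\phi\|^2_{L^2(P)}\le Cd\rho$.

Let $\widehat T=\nabla\phi^{(j)}$, where $j$ minimizes the empirical version of $\mathcal S(\phi^{(j)})$, with $\mathcal S(g)=\int g\,dP+\int g^*\,dQ$. For $g\in\mathcal F_\lambda$, the difference $\mathcal S(g)-\mathcal S(\phi)$ is the mean Bregman divergence of $g^*$ between $\nabla\phi(X)$ and $\nabla g(X)$. Therefore
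$$\tfrac1{2\lambda}\|\nabla g-\nabla\phi\|_{L^2(P)}^2\le\mathcal S(g)-\mathcal S(\phi)\le\tfrac\lambda2\|\nabla g-\nabla\phi\|_{L^2(P)}^2 .$$
The variables $g(X)$ and $g^*(Y)$ have subexponential norm $O(d)$. By Bernstein's inequality and $n\ge d^8$, the expected largest empirical deviation over the net is at most
$$Cd\Big(\sqrt{\tfrac{\log M}n}+\tfrac{\log M}n\Big)=O(1).$$
The risk is thus at most $C\rho+C/d$, which proves part 1.

**Lower bound.** Since $P_\kappa$ is known, unpaired data can be simulated from paired data. So we consider paired data.

Let $U$ be the centered Gaussian field with covariance $e^{-\|x-x'\|^2/2}$. For a real $k\ge1$ to be chosen, put
$$\nu=k/d,\qquad u(x)=\frac{\sqrt d}k\,U(\sqrt\nu\,x).$$
We show that $\nabla u$ is hard to predict, and that it agrees with a Lipschitz gradient at all but exponentially few points.

*Unpredictability.* The covariance operator of $\partial_iu$ on $L^2(P_\kappa)$ has trace $1/k$. It is a tensor product, and $d-1$ of its factors have kernel $e^{-\nu(t-t')^2/2}$ and trace one. Let $1-\vartheta$ be the top eigenvalue of this factor. For independent $t,t'\sim p_\kappa$,
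$$\mathbb E e^{-\nu(t-t')^2/2}\le1-\vartheta\le\big(\mathbb Ee^{-\nu(t-t')^2}\big)^{1/2}.\tag{5}$$
We claim that, for some $k\le C/\rho$, the top $nd$ eigenvalues carry at most half the trace. Let $C_1$ be a large constant.

If $C_1/\rho\le d$, take $k=C_1/\rho$. Then (5) gives $c_1\nu\le\vartheta\le\nu/4$. View the normalized eigenvalues as a product distribution. The number of the $d-1$ factors that do not use their top eigenvalue is binomial with mean at least $c_1k/2$. It is at least $c_1k/4$ with probability at least $3/4$. Hence the top $nd$ eigenvalues carry a fraction at most
$$\tfrac14+nd\,(\nu/4)^{c_1k/4}.$$
The definition of $\rho$ gives $k\log(4d/k)\ge\frac{C_1}{1+\log C_1}\max\{\log n,\log4d\}$. So this fraction is at most $\frac12$ for large $C_1$.

If $C_1/\rho>d$, take $k=C_2d$ with $C_2$ large. By (5), every normalized eigenvalue is at most $(C/C_2)^{(d-1)/4}\le1/(2de^d)$. This proves the claim.

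Given $X_1,\dots,X_n$, the conditional mean of $\partial_iu$ given $\nabla u(X_1),\dots,\nabla u(X_n)$ lies in a fixed subspace of dimension at most $nd$. Summing over $i$, every predictor $\widehat g$ based on these data satisfies
$$\mathbb E\|\widehat g(X_0)-\nabla u(X_0)\|^2\ge\frac d{2k},\tag{6}$$
where $X_0\sim P_\kappa$ is a fresh point.

*Regularity.* Call $x\in[0,1]^d$ *good* if $\|\nabla u(x)\|\le M\sqrt d$ and
$$|u(x+h)-u(x)-\langle\nabla u(x),h\rangle|\le M\|h\|^2\quad\text{for all }h\in\mathbb R^d.\tag{7}$$
Here $M$ is a new large constant. By stationarity, the best constant in (7) has the law of $d^{-1/2}\sup|W|$, where
$$W(r,e)=r^{-2}\big(U(re)-U(0)-r\langle\nabla U(0),e\rangle\big),\qquad r>0,\ \|e\|=1.$$
In the spectral representation of $U$, with frequency $\zeta\sim N(0,I_d)$, the variable $W(r,e)$ corresponds to
$$r^{-2}\big(\exp(\mathrm ir\langle\zeta,e\rangle)-1-\mathrm ir\langle\zeta,e\rangle\big).$$
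This function has $L^2$ norm at most $\min\{1,2/r\}$. It is Lipschitz in $(r,e)$ as an element of $L^2$, with an absolute constant. The covering numbers of the process are therefore at most $(C/\epsilon)^{d+2}$, and Dudley's bound gives $\mathbb E\sup|W|\le C\sqrt d$.

Also $k\|\nabla u(x)\|^2\sim\chi^2_d$. By Gaussian concentration, a given point fails to be good with probability at most $e^{-cM^2d}$.

For good $x,x'$, compare the two expansions (7) at the points $x+h$ with $\|h\|=\|x-x'\|$. This gives $\|\nabla u(x)-\nabla u(x')\|\le6M\|x-x'\|$. So the convex extension theorem applies to $u+2M\|\cdot\|^2$ on the good set, with constant $50M$.

Subtracting the quadratic yields a function $\tilde u$ with $46M$-Lipschitz gradient and $\nabla\tilde u=\nabla u$ at good points. If there are no good points, take $\tilde u=0$. With $c_2=(1-1/\lambda)/(47M)$, the potential $\|\cdot\|^2/2+c_2(\tilde u-\tilde u(0))$ lies in $\mathcal F_\lambda$.

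*Conclusion.* Given an estimator $\widehat T$, apply it to the pairs $(X_j,X_j+c_2\nabla u(X_j))$. Let $\widehat g$ be the pointwise projection of $(\widehat T-\mathrm{id})/c_2$ onto the ball of radius $M\sqrt d$. When $X_0,\dots,X_n$ are all good, these pairs are exactly the data generated by the potential above.

By Cauchy–Schwarz, the complementary event contributes at most $CM^2d\,((n+1)e^{-cM^2d})^{1/2}$ to (6). Since $n\le e^d$ and $k\le Cd$, this is at most $d/(4k)$ for large $M$. The worst-case risk is therefore at least $c_2^2/(4k)\ge c\rho$. ∎

### A.4 Proof of Theorem 4.2

We work with (3) in dimension $(K+m\Delta+1)N$. Other large dimensions are reached by adding $O(1)$ coordinates on which both maps are the identity.

The potentials $x\mapsto\frac14\phi_\pm(2x-\frac12\mathbf 1)$ have the same Hessian bounds and correspond to the source $P_\kappa$. By Lemma A.5, their partial derivatives are bounded on the cube. After subtracting constants, they lie in $\mathcal F_\lambda$ for a constant $\lambda$. So it suffices to prove the three claims before rescaling.

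For $\tau\in[\eta,2\eta]$ and $\|h\|_\infty\le\eta/2$, the definitions give
$$B_{3\eta}(v)\subseteq B_\tau(v+h)\subseteq B_{\eta/2}(v).\tag{8}$$
Recall that $\nabla(\pm f)^\delta(x)$ depends only on $f$ in the box of radius $4\delta L=\eta/2$ around $x$.

We also record the law of the masks. Whatever $\bar s$ is, exactly $R-K$ values of $\bar Z_a$ cause no leak. For these values, $\lfloor\bar o_a/2\rfloor$ runs through $\{K,\dots,R-1\}$. Hence:

**(M)** Checks leak independently with probability $K/R$. The set of leaking checks and the values $\lfloor\bar o_a/2\rfloor$ of the other checks are jointly independent of $\bar s$.

**The maps are far apart.** By (M) and the choice of $R$ and $\kappa$, we have $\mathbb E|B_{\eta/2}(v)|\le\alpha_1N/4$. So $|B_{\eta/2}(v)|\le\alpha_1N/2$ with probability at least $\frac12$. On this event, at least $N/2$ signals $b$ lie outside the closure of $B_{\eta/2}(v)$ at the largest $\theta$.

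For each such $b$, (8) and monotonicity give $\omega_b=1$ throughout the box. There $\pm f$ is the sum of a linear function of $w_b$ and a function of the other coordinates. Hence
$$\partial_{w_b}(\pm f)^\delta(x)=\pm(-1)^{G_b(\bar s)} .$$
It follows that $\mathbb E\|T_+(X)-T_-(X)\|^2\ge\beta^2N$, which proves part 1.

**Simulating a target sample.** Put $B=B_{3\eta}(v)$. If $|B|>\alpha_1N$, then $f$ vanishes on the box by (8), and $T_+(x)=T_-(x)$. This event does not depend on the sign, so we may restrict to its complement.

Put $S=S(B)$, and define the *hidden bits*
$$y_a=G_a(\bar s)\quad(a\in E_1\setminus S),\qquad (-1)^{y_b}=\pm(-1)^{G_b(\bar s)}\quad(b\in E_0\setminus S).$$
The sign is that of the potential. Let the *visible data* $\mathcal V$ consist of:

- the offsets $\xi$ of the seeds and masks, and the set of leaking checks, which together determine $B$ and $S$;
- all coordinates of the edges in $S$, and $w_b$ for the signals $b\in S$;
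- $\lfloor\bar o_a/2\rfloor$ for the checks $a\notin S$;
- $\tilde w_b=(-1)^{y_b}(w_b-\frac12)$ for the signals $b\notin S$.

The variables $w_b-\frac12$ are independent and symmetric. Together with (M), this shows that $\mathcal V$ has the same law under both signs. It also shows that, given $\mathcal V$, the seed bits outside $V(S)$ are independent and uniform.

We claim that $Y=\nabla\phi_\pm(x)$ equals $\Phi(\mathcal V,y)$, for one function $\Phi$ common to both signs. We claim further that, for fixed $\mathcal V$, each coordinate of $\Phi$ depends on at most $\Delta$ hidden bits.

For the term $\nabla\phi_2$, this follows from Lemma A.6, because $\bar o_a=2\lfloor\bar o_a/2\rfloor+y_a$ for $a\notin S$.

For the signed term, let $\|h\|_\infty\le\eta/2$, and write $h_v$ for the seed and mask part of $h$. The set $B_\tau(v+h_v)$ consists of $B$ and of the edges having a coordinate with $|\xi_i+h_i|>\tau$. So $\mathcal V$ determines $\omega_b(v+h_v)$. By (8) and monotonicity, this weight is zero for $b\in S$. For $b\notin S$, the rounded seeds of $b$ are constant on the box. Thus
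$$\pm f(x+h)=\sum_{b\in E_0\setminus S}\omega_b(v+h_v)\big(\tilde w_b+(-1)^{y_b}h_b\big).$$
This is a function determined by $\mathcal V$, composed with reflections of the coordinates $h_b$. Regularization commutes with these reflections. Hence, for each signal $b\notin S$, the derivative $\partial_{w_b}(\pm f)^\delta(x)$ is $(-1)^{y_b}$ times a function of $\mathcal V$. All other derivatives are functions of $\mathcal V$ alone.

Finally, $w_b-\frac12=(-1)^{y_b}\tilde w_b$ for $b\notin S$. This proves both claims.

**The targets are indistinguishable.** Given $\mathcal V$, the vector $y$ is the output of the generator on the edges outside $S$, with the seeds in $V(S)$ frozen. Under the minus sign its signal bits are complemented, which preserves the uniform law. By Lemma A.4(3), Lemma A.7 applies.

Any $\lfloor\alpha N/(2\Delta)\rfloor$ coordinates of $Y$ depend on at most $\alpha N/2$ hidden bits. These bits are independent and uniform under either sign. This proves part 2.

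Now suppose that a circuit distinguishes $n$ samples of $Q_+$ from $n$ samples of $Q_-$ with advantage $\frac12$. We may assume that $n$ is at most the size of the circuit. Replace the samples one at a time and hardwire all but one of them. This gives a circuit that distinguishes single samples with advantage at least $1/(2n)$.

Some value of $\mathcal V$ retains this advantage, and we hardwire it too. Each digit of $\Phi(\mathcal V,y)$ is then a function of at most $\Delta$ bits of $y$, so it has a circuit of constant size. The composed circuit distinguishes one of the two laws of $y$ from uniform bits with advantage at least $1/(4n)$.

For large $d$, this contradicts Lemma A.7 if the original circuit has polynomial size. Under the exponential version, it does so up to size $e^{c'd}$.

**From testing to estimation.** Let $\widehat T$ be computed by a circuit of such a size. Fix $x$ and a coordinate $i$. A slightly larger circuit decides whether $\widehat T_i(x)$ is closer to $T_{+,i}(x)$ or to $T_{-,i}(x)$.

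The source sample and the internal randomness have the same law under both signs, so they can be hardwired. The two error probabilities of this test therefore sum to at least $\frac12$. Consequently,
$$\mathbb E_+|\widehat T_i(x)-T_{+,i}(x)|^2+\mathbb E_-|\widehat T_i(x)-T_{-,i}(x)|^2\ge\tfrac18|T_{+,i}(x)-T_{-,i}(x)|^2 .$$
Sum over $i$ and integrate over $x$. By part 1, one of the two risks is at least $\|T_+-T_-\|^2_{L^2(P_\kappa)}/(16d)\ge c$. This proves part 3. ∎
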